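# Sharp Generalization Bounds under Strong Mixing: IID Rates after an Exponential Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free generalization bounds for dependent data usually assume β-mixing, which couples the sample to independent blocks. The weaker strong (α-) mixing condition gives no such coupling, and known rates under it rely on bracketing or similar approximations. We determine the rates under strong mixing for classes of finite Littlestone dimension $L$ and VC dimension $d$. If $\alpha(k)=O(k^{-r})$ with $r>1$, the generalization gap attains the IID rate $\sqrt{d/n}$, and a uniform central limit theorem holds. For $r\le1$ the rate is $n^{-r/(1+r)+o(1)}$. Both exponents are optimal. The price of dependence is an exponential burn-in. Under geometric mixing, the worst-case number of examples needed for constant accuracy lies between $2^{L-1}$ and $O(2^LL^7)$. The lower bound holds for every learner, with noiseless labels, and for a class with $d=L$. It remains exponential for stationary data.

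## 1 Introduction

Generalization theories for non-IID data relax either identical distribution or independence. Zheng, Sang, Li, Yu and Xu [1] take the first route. Their Independent and Task-Identically Distributed (ITID) assumption asks only that the label and the task-correlated variables have a common law. For hypotheses that ignore the remaining variables, they recover the IID rate.

However, one of their motivations was that real samples are correlated in time, and ITID still assumes independence. The usual substitute for independence is β-mixing, under which distant parts of the sample are nearly independent in total variation. A weaker requirement, standard in time series analysis, is *strong mixing*: each past event is nearly uncorrelated with each event in the distant future. This is enough to estimate the risk of one fixed hypothesis. A learner, though, chooses its hypothesis after seeing the whole sample, and strong mixing gives no direct control over such a choice.

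How many strongly mixing examples does generalization require? Whether strong mixing can replace β-mixing in learning theory is an old question; see Yu [2] and Vidyasagar [3]. We give a sharp quantitative answer for all classes of finite Littlestone dimension. Our contributions are the following.

- **Generalization bound.** Under geometric mixing, the gap is at most the IID term $\sqrt{d/n}$ plus an additive term $2^L\mathrm{poly}(L,\log n)/n$ (Theorem 1).
- **Arbitrary mixing rates.** For any mixing coefficients, the gap of the whole class obeys the blocking bound for a single hypothesis, up to a factor $n^{o(1)}$ (Theorem 2).
- **Optimal exponents and a central limit theorem.** The IID rate and the Donsker property hold as soon as $\alpha(k)=O(k^{-r})$ for some $r>1$, whatever the dimension (Theorem 3).
- **Matching lower bound.** The term $2^L$ is necessary, including its base. Hyperplanes over a large finite field need $2^{L-1}$ strongly mixing examples, although $O(L)$ independent examples suffice (Theorem 4).

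Section 2 gives notation and related work. Section 3 states the assumption and the bounds, and Section 4 applies them to polynomial mixing. Section 5 shows that they are sharp. Section 6 concludes. The proofs are in the appendices.

## 2 Preliminary and Related Work

### 2.1 Notations

The training set consists of $n\ge2$ examples $Z_t=(X_t,Y_t)\in\mathcal X\times\{0,1\}$, each with law $D$. The hypothesis class $\mathcal H$ is a countable set of at least two measurable maps $\mathcal X\to\{0,1\}$. We write $R_S(h)$ and $R_D(h)$ for the empirical and expected 0–1 risks. The generalization gap is
$$\Delta_n=\sup_{h\in\mathcal H}|R_S(h)-R_D(h)|.$$
The strong mixing coefficients are
$$\alpha(k)=\sup_t\ \sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Z_s:s\le t),\ B\in\sigma(Z_s:s\ge t+k)\}.$$
For a sequence of length $n$ we put $\alpha(k)=0$ when $k\ge n$. The letters $C,c$ denote positive constants, which are absolute unless they carry subscripts.

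### 2.2 PAC Learnability and Littlestone Dimension

Empirical risk minimization (ERM) has excess risk at most $2\Delta_n$. For IID data and $n\ge d$, the worst-case value of $\mathbb E\Delta_n$ has order $\sqrt{d/n}$, where $d$ is the VC dimension of $\mathcal H$.

The *Littlestone dimension* $L$ is the largest depth of a complete binary tree of queries in which every branch is realized by a hypothesis. It equals the optimal online mistake bound [13], and $d\le L$. It is finite exactly for the privately learnable classes [14].

### 2.3 Non-IID Generalization Theories

Under β-mixing, blocking gives uniform convergence rates [2], [4], [5] and uniform central limit theorems [6], [7]. Uniform convergence was also obtained recently under Dobrushin's condition [16], which constrains conditional laws in total variation.

Under strong mixing there are sharp inequalities for a single function [9], [10]. Uniform results use bracketing, generally with a mixing rate that depends on the growth of the bracketing numbers [8]. For empirical distribution functions, Rio [9] reaches the condition $r>1$. Bracketing numbers are not controlled by $L$. For example, the lines in a disjoint union of finite projective planes have $L=2$, yet their bracketing numbers can grow arbitrarily fast [12].

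Adams and Nobel [11] prove uniform convergence for VC classes under every ergodic process, without a rate. The adversarial laws of large numbers for Littlestone classes [15] control martingale sums. They compare a sample with its conditional laws, rather than with the marginal $D$.

Several of our tools come from earlier work. Lemma 3 uses the irreducibility technique of Ghazi, Golowich, Kumar and Manurangsi [17], refined by Lyu [18], with a peeling step like that in stable regularity [19]. Its use is modelled on canonical bases in stability theory. Lemma 1 is a form of Rio's Fuk–Nagaev inequality [9], and Lemma 2 uses a Hilbert-space covariance inequality as in [20]. The lower bound builds on the expansion of flag complexes (see [21]) and on a recursion of Derrida–Retaux type [22]. What is new is the way these tools are applied to the posterior of the selected hypothesis across time intervals, and the construction of the hard processes.

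## 3 MTID Assumption and Generalization Bound

### 3.1 MTID Assumption

As in [1], each input is generated from task-correlated variables $G_Y$ and task-uncorrelated variables $G_U$.

**Assumption 1 (Mixing and Task-Identically Distributed).** The pairs $Z_t=(G_{Y,t},Y_t)$ have a common law $D$ and strong mixing coefficients $\alpha(k)$. The variables $G_{U,t}$ are unrestricted.

Stationarity is not required. ITID data satisfy the assumption with $\alpha\equiv0$. As in Theorem 1 of [1], we consider hypotheses determined by $G_Y$, so we identify $X_t$ with $G_{Y,t}$. The number of configurations of $G_Y$ may be infinite. When $G_U$ is empty, this is the ordinary problem of learning from a strongly mixing sequence.

### 3.2 Generalization Bound based on the MTID Assumption

We begin with the special case of geometric mixing, where the dependence on every parameter is explicit.

**Theorem 1.** *Suppose $\alpha(k)\le e^{-k/\tau}$ for all $k\ge1$, where $\tau\ge1$. Then*
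$$\mathbb E\Delta_n\le C\sqrt{\frac{\tau d}{n}}+C\,\frac{\tau\,2^LL^4\log^3n}{n}.$$

The first term is the IID bound for $n/\tau$ examples. It involves only the VC dimension and has no logarithm. The Littlestone dimension enters additively. In particular, ERM has expected excess risk at most $\varepsilon$ with
$$n=O\!\left(\frac{\tau d}{\varepsilon^2}+\frac{\tau 2^LL^4}{\varepsilon}\log^3\frac{\tau2^L}{\varepsilon}\right).\tag{1}$$

The general case needs no assumption on the coefficients.

**Theorem 2.** *For every $\gamma>0$ and every integer $1\le\ell\le n$,*
$$\mathbb E\Delta_n\le C_{L,\gamma}\,n^\gamma\left(\sqrt{\frac{1+\sum_{k=1}^{\ell}\alpha(k)}{n}}+\frac{\ell}{n}+\alpha(\ell)\right).$$

Both proofs follow the hypothesis with the largest gap. Each time interval gives a posterior distribution for this hypothesis. From the posterior we extract a short list of candidate descriptions, each with a rank in $\{0,\dots,L\}$. When we pass to a subinterval, either the description stays the same or its rank increases. If two separated subintervals keep the same description, strong mixing lets us treat that description as if it had been fixed in advance. Otherwise we split the interval and continue. The rank can increase only $L$ times, which gives the factor $2^L$.

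## 4 Application: Optimal Rates and a Uniform Central Limit Theorem

**Theorem 3.** *Suppose $\alpha(k)\le ak^{-r}$ for all $k\ge1$.*

*(i) If $0<r\le1$, then $\mathbb E\Delta_n\le C_{a,r,L,\gamma}\,n^{-r/(1+r)+\gamma}$ for every $\gamma>0$.*

*(ii) If $r>1$, there is $\eta=\eta(r,L)>0$ such that*
$$\mathbb E\Delta_n\le C_{a,r}\sqrt{d/n}+C_{a,r,L}\,n^{-1/2-\eta}.$$

*(iii) If $r>1$ and the sequence is stationary, then $\sqrt n\,(R_S(h)-R_D(h))_{h\in\mathcal H}$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight centered Gaussian process.*

The threshold $r=1$ does not depend on the class, and the constants do not depend on $D$. For example, the theorem covers the projective lines of Section 2.3, to which bracketing arguments give no rate. It also covers zero sets of polynomials with a given degree and number of variables, uniformly over all countable fields.

## 5 Validation by Lower Bounds

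### 5.1 Validation of the Exponents

IID data show that $\sqrt{d/n}$ cannot be improved.

For $r\le1$, take $\ell=\lceil n^{1/(1+r)}\rceil$ and cut time into blocks of length $\ell$. Independently for each block, with probability $\ell^{-r}$ repeat one fair label throughout it, and otherwise use independent fair labels. Then $\alpha(k)\le3\ell^{-r}$ for $k<\ell$, and $\alpha(k)=0$ for $k\ge\ell$. With probability bounded away from zero, some full block has a repeated label. Flipping that label changes the number of errors of a constant hypothesis by $\ell$. Hence $\mathbb E\Delta_n\ge c\,n^{-r/(1+r)}$.

So the exponents in Theorem 3 and the location of the threshold are optimal, even for one hypothesis.

### 5.2 Validation of the Burn-in

Let $\mathcal H_{L,q}$ consist of the indicators of hyperplanes in the projective space of $\mathbb F_q^{L+1}$. Any $L$ linearly independent points are shattered. Predicting 1 exactly on the span of the known positive points makes at most $L$ online mistakes. Hence both dimensions of this class equal $L$.

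**Theorem 4.** *Let $L\ge2$, let $q$ be a sufficiently large prime power, and fix any learner, possibly randomized and improper.*

*(i) If $n<2^{L-1}$, there is an identically distributed sequence with $\alpha(k)\le e^{-k}$, labelled by a member of $\mathcal H_{L,q}$, on which the learner has expected risk at least $2/5$ after $n$ examples.*

*(ii) If $n\le1.04^L/50$, the sequence can be taken from a stationary process on $\mathbb Z$ with $\alpha(k)\le e^{-k}$ for all $k$.*

Together with (1), this places the worst-case sample complexity, for $\tau=1$ and fixed $\varepsilon<2/5$, between $2^{L-1}$ and $O(2^LL^7)$. Under β-mixing at the same rate, blocking learns the same class from $O(L\log L)$ examples.

## 6 Conclusion and Future Work

For classes of finite Littlestone dimension, strong mixing gives the same rate exponents for the whole class as for one hypothesis. Under geometric mixing, the worst-case burn-in is $2^L$ up to polynomial factors.

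Three questions remain open. We do not know the best base of the exponential for stationary processes. We do not know whether a burn-in exponential in $L$ can occur with bounded VC dimension. We also do not know whether $\sum_k\alpha(k)<\infty$ alone gives Theorem 3(iii).

## Appendix A: Lemmas for Theorems 1–3

Let $F$ be the class of losses $(x,y)\mapsto\mathbf 1\{h(x)\ne y\}$. It has the same VC and Littlestone dimensions as $\mathcal H$. For an interval $J\subseteq[n]$, write $Z_J=(Z_t)_{t\in J}$ and
$$S_J(g)=\sum_{t\in J}(g(Z_t)-Dg),\qquad S=S_{[n]},\qquad \sigma_\ell(\delta)^2=\delta+2\sum_{k=1}^{\ell}\min\{\delta,4\alpha(k)\},$$
where $Dg=\int g\,dD$. Thus $n\Delta_n=\sup_{f\in F}|S(f)|$. If $U,V$ depend on intervals at distance at least $k$, the standard covariance inequality [9] gives
$$|\mathrm{Cov}(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty.\tag{2}$$

### A.1 Fixed functions and chaining

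**Lemma 1.** *Let $|g|\le1$, $Dg^2\le\delta$ and $u\ge1$. Put $x=C_0(\sigma_\ell(\delta)\sqrt{nu}+\ell u)$, with $C_0$ a large absolute constant. For every interval $J$,*
$$\mathbb E\big[|S_J(g)|\mathbf 1\{|S_J(g)|>x\}\big]\le8xe^{-u}+C|J|\alpha(\ell)\log n.$$

*Proof.* Write $\sigma=\sigma_\ell(\delta)$. Cut $J$ into blocks of length $\ell$, the last possibly shorter. Let $U_i$ be the centered sum over the $i$-th odd-numbered block, of length $b_i$. Let $\mathbb E_i$ denote conditioning on the earlier odd blocks. By (2),
$$\mathbb EU_i^2\le b_i\sigma^2,\qquad \mathbb E|\mathbb E_iU_i|\le8b_i\alpha(\ell),\qquad \mathbb E|\mathbb E_iU_i^2-\mathbb EU_i^2|\le16b_i\ell\alpha(\ell).$$
Fix $y>0$. By Markov's inequality, except with probability $C|J|\alpha(\ell)/y$,
$$\sum_i|\mathbb E_iU_i|\le y/4\quad\text{and}\quad\sum_i\mathbb E_iU_i^2\le n\sigma^2+\ell y.$$
Freedman's inequality [23] states that a martingale $M$ with increments bounded by $B$ and predictable variation $V$ satisfies $P(|M|\ge z,V\le v)\le2e^{-z^2/(2v+2Bz)}$. Apply it to $\sum_i(U_i-\mathbb E_iU_i)$ with $B=4\ell$, and repeat for the even blocks. This gives
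$$P(|S_J(g)|>y)\le4\exp\!\Big(-\frac{cy^2}{n\sigma^2+\ell y}\Big)+\frac{C|J|\alpha(\ell)}{y}.$$
For $y\ge x$, the first term is at most $4e^{-uy/x}$. Integrate the tail, using $x\ge1$ and $|S_J(g)|\le2n$. ∎

For $M$ such functions, the choice $u=\log(eM)$ gives
$$\mathbb E\max_g|S(g)|\le C\big(\sigma_\ell(\delta)\sqrt{n\log(eM)}+\ell\log(eM)+Mn\alpha(\ell)\log n\big).\tag{3}$$

By Haussler's bound [24], for each $j\ge1$ the class $F$ has a $2^{-j}$-net $\mathcal N_j\subseteq F$ in $L^1(D)$ with $|\mathcal N_j|\le(C2^j)^d$. Put $\mathcal N_0=\{0\}$ and fix $j_*$ with $0\le j_*\le2\log_2n$. Let $\varphi f=\varphi_{j_*}f$ be a nearest point to $f$ in $\mathcal N_{j_*}$. Recursively, let $\varphi_{j-1}f$ be a nearest point to $\varphi_jf$ in $\mathcal N_{j-1}$. Applying (3) to the differences $\varphi_jf-\varphi_{j-1}f$ gives
$$\mathbb E\sup_f|S(\varphi f-\varphi_if)|\le C\sum_{i<j\le j_*}\Big(\sigma_\ell(2^{1-j})\sqrt{ndj}+\ell dj+|\mathcal N_j|n\alpha(\ell)\log n\Big).\tag{4}$$
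It remains to bound the remainder
$$\Gamma=\sup_f|S(f-\varphi f)|.$$
From now on $\delta=2^{-j_*}$, so $D(f\ne\varphi f)\le\delta$ and $\delta\ge n^{-2}$.

Our bounds on $\mathbb E\Gamma$ will not depend on $|F|$. By monotone convergence we may therefore restrict $F$ to a finite subclass, keeping $\varphi$. We then replace each $Z_t$ by its cell in the finite partition generated by $F$ and $\mathcal N_{j_*}$. This does not increase $\alpha$. So all random variables in the bounds on $\Gamma$ take finitely many values.

### A.2 Decoupling

**Lemma 2.** *Let $\lambda$ be a finite-valued random variable, and put $p_J(v)=P(\lambda=v\mid Z_J)$. Let $J,J'\subseteq I$ be intervals at distance at least $\ell$. For each value $v$, let $\xi_v\in[0,B]$ be a function of $Z_J$. For every $T\ge1$,*
$$\mathbb E\big[\xi_\lambda\mathbf 1\{p_I(\lambda)\le T\min(p_J(\lambda),p_{J'}(\lambda))\}\big]\le T\big(\max_v\mathbb E\xi_v+8B\alpha(\ell)\big).$$

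*Proof.* Conditioning on $Z_I$ bounds the left side by
$$T\,\mathbb E\sum_v\xi_v\min(p_J(v),p_{J'}(v))=T\,\mathbb E\langle U,V\rangle.$$
Here $U(v,w)=\xi_v\mathbf 1\{w<p_J(v)\}$ and $V(v,w)=\mathbf 1\{w<p_{J'}(v)\}$. The inner product sums over $v$ and integrates over $w\in[0,1]$. We have $\|U\|\le B$ and $\|V\|=1$.

Grothendieck's inequality says that replacing scalars in $[-1,1]$ by vectors in a Hilbert unit ball increases the maximum of a real bilinear form by a factor less than 2. Apply it to the covariance form of $Z_J$ and $Z_{J'}$. By (2),
$$\mathbb E\langle U,V\rangle\le\langle\mathbb EU,\mathbb EV\rangle+8B\alpha(\ell).$$
Finally, $\mathbb EU(v,w)\le\mathbb E\xi_v$, so $\langle\mathbb EU,\mathbb EV\rangle\le\sum_v\mathbb E\xi_v\,P(\lambda=v)$. ∎

### A.3 Descriptions of a random hypothesis

For $A\subseteq F$, let $\rho(A)$ be its Littlestone dimension, with $\rho(\emptyset)=-1$. By the definition of that dimension, each nonempty $A$ has a binary function $s_A$ such that, for every $z$,
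$$\rho(\{f\in A:f(z)\ne s_A(z)\})<\rho(A).\tag{5}$$
Write $A[Q]=\{f\in A:f=s_A\text{ on }Q\}$.

Given a probability measure $\pi$ on $F$ and an integer $m\ge1$, we build a decision tree $\mathcal T(\pi,m)$ that queries values of $f\in F$. It proceeds in stages, beginning with $A=F$. Ties are broken by a fixed rule.

1. Suppose some $Q$ with $|Q|\le m$ has $\rho(A[Q])<\rho(A)$. Query its points in turn, stopping at the first disagreement with $s_A$. Each nonempty resulting class begins a new stage.
2. Otherwise call $A$ *irreducible*, and start with $Q=\emptyset$. While some $z$ satisfies $\pi\{f\in A[Q]:f(z)\ne s_A(z)\}>\pi(A)/m$, query it, send the disagreeing functions to a new stage, and add $z$ to $Q$. The final set $A[Q]$ is a leaf. Its members receive the *description* $(\rho(A),s_A)$, whose first entry we call the *rank*.

A stage makes at most $m$ queries, and none if $\rho(A)=0$. Each new stage has smaller dimension. So the tree has depth at most $Lm$ and at most $(m+1)^L$ leaves. Also, $\sum\pi(A)\le L+1$, where the sum is over all stages.

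**Lemma 3.**

*(a) For each $z$, the functions that disagree at $z$ with their description in $\mathcal T(\pi,m)$ have $\pi$-measure at most $(L+1)/m$.*

*(b) Let $\mathcal T=\mathcal T(\pi,m)$ and $\mathcal T'=\mathcal T(\pi',m')$, where $m'>Lm$. Outside a set of $\pi'$-measure at most $L(L+1)m/m'$, each $f$ either has the same description in both trees or has strictly larger rank in $\mathcal T$.*

*Proof.* Part (a) follows by summing the stopping condition over the stages.

For (b), fix a leaf of $\mathcal T'$, arising from an irreducible class $A'$. Answer the queries of $\mathcal T$ according to $s_{A'}$. At every step the set $Q$ of queried points has size at most $Lm$, so $\rho(A'[Q])=\rho(A')\ge0$. The branch being followed is therefore nonempty. It ends in a leaf whose stage $A$ contains $A'[Q]$, and so $\rho(A)\ge\rho(A')$.

Suppose the ranks are equal and $s_A(z)\ne s_{A'}(z)$. Then (5) gives $\rho(A'[Q\cup\{z\}])<\rho(A')$, contradicting irreducibility. Hence equal ranks imply equal descriptions.

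This proves the claim for the members of the chosen leaf that lie in $A'[Q]$. Its other members have measure at most $Lm\,\pi'(A')/m'$. Sum over the leaves. ∎

Let $\hat f$ attain the maximum in $\Gamma$, and let $\pi_I$ be its conditional law given $Z_I$. Put $K=(L+2)^3n^6$. For $0\le k\le L+1$, let $(\rho_{I,k},s_{I,k})$ be the description of $\hat f$ in $\mathcal T(\pi_I,K^{k+1})$. Define
$$\lambda_{I,k}=(\rho_{I,k},s_{I,k},\varphi\hat f),\qquad W_J^{I,k}=P(\lambda_{I,k}=v\mid Z_J)\big|_{v=\lambda_{I,k}}.$$
The value $\lambda_{I,k}$ belongs to a list that is determined by $Z_I$ and has size at most $N=(K^{L+2}+1)^L|\mathcal N_{j_*}|$. Note that
$$\log(NK)\le CL^2\log(Ln).\tag{6}$$
For $k\ge1$, say that an interval $J\subseteq I$ *keeps* $(I,k)$ if $\lambda_{J,k-1}=\lambda_{I,k}$.

**Lemma 4.** *With probability at least $1-3/n^2$, the following hold for all intervals $J\subseteq I$ and all $1\le k\le L+1$.*

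*(a) $\hat f(Z_t)=s_{I,k}(Z_t)$ for $t\in I$, and $D(\hat f\ne s_{I,k})\le n^{-2}$.*

*(b) If $J$ does not keep $(I,k)$, then $\rho_{J,k-1}>\rho_{I,k}$.*

*(c) If $J$ keeps $(I,k)$, then $W_J^{I,k}\ge1/(NK)$.*

*Proof.* Fix $I,J,k$ and condition on $Z_I$. This fixes both trees and the points $Z_t$, $t\in I$. By Lemma 3(a) and Markov's inequality, (a) fails with probability at most $2n^2(L+1)/K$. By Lemma 3(b), (b) fails with probability at most $L(L+1)/K$.

For (c), condition on $Z_J$. If $J$ keeps $(I,k)$, then $\lambda_{I,k}$ lies in a fixed list of at most $N$ values. The values in that list with conditional probability below $1/(NK)$ have total probability at most $1/K$.

A union bound over at most $n^4(L+1)$ triples finishes the proof. ∎

For $v=(\rho,s,f_0)$, let $g_v=s-f_0$ if $D(s\ne f_0)\le2\delta$, and let $g_v=0$ otherwise. For a parameter $u\ge1$, put
$$x=C_0\big(\sigma_\ell(2\delta)\sqrt{nu}+\ell u\big),\qquad \xi_{J,v}=|S_J(g_v)|\mathbf 1\{|S_J(g_v)|>x\}.$$
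On the event of Lemma 4, every $J\subseteq I$ satisfies
$$|S_J(\hat f-\varphi\hat f)|\le x+\xi_{J,\lambda_{I,k}}+|J|/n^2.\tag{7}$$
If $J,J'$ lie in an interval $J_0$ and are at distance at least $\ell$, Lemmas 1 and 2 give
$$\mathbb E\Big[\xi_{J,\lambda_{I,k}}\mathbf 1\{W^{I,k}_{J_0}\le T\min(W^{I,k}_J,W^{I,k}_{J'})\}\Big]\le T\big(8xe^{-u}+C|J|\alpha(\ell)\log n\big).\tag{8}$$
Since $\Gamma\le2n$, exceptional events of probability $O(n^{-2})$ contribute $O(1)$ to $\mathbb E\Gamma$.

## Appendix B: Proof of Theorem 1

Take
$$j_*=\lfloor2\log_2n\rfloor,\qquad u=C_1L^2\log n,\qquad \ell=\lceil\tau u\rceil,\qquad T=NK,$$
with $C_1$ large. We may assume $L\le n$ and $\ell\le n$, since otherwise the theorem is trivial. Then $\alpha(\ell)\le e^{-u}$ and $n\sigma_\ell(2\delta)^2\le12$, so $x\le C\ell u$.

On the event of Lemma 4, we partition $[n]$ by a recursive procedure, starting with the call $([n],L+1)$. In a call $(I,k)$ with $I=[a,b]$, let $t$ be the least index such that $[a,t]$ keeps $(I,k)$.

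- If there is no such $t$, call $(I,k-1)$.
- If $[t+\ell,b]$ is nonempty and keeps $(I,k)$, declare $[a,t]$ and $[t+\ell,b]$ *finished*. Discard the indices between them.
- Otherwise discard $I\cap[t,t+\ell-1]$. Call $([a,t-1],k-1)$ and $([t+\ell,b],k-1)$, omitting empty intervals.

Every recursive call is on an interval that does not keep $(I,k)$. By Lemma 4(b), the rank increases strictly. So $\rho_{I,k}\ge L+1-k$ in every call. This forces $k\ge1$, and there are fewer than $2^{L+1}$ calls. Each call discards at most $\ell$ indices and finishes at most two intervals.

By Lemma 4(c), each finished pair satisfies the condition in (8) with $J_0=I$. Apply (7) to the finished intervals, and sum (8) over all of the at most $2n^3(L+1)$ possible choices. By (6) and the choice of $C_1$,
$$\mathbb E\Gamma\le C2^L(\ell+x)+Cn^3LTe^{-u}(x+n\log n)\le C\tau2^LL^4\log^2n.$$

Finally, $\sigma_\ell(\epsilon)^2\le C\tau\epsilon\log(e/\epsilon)$ for $0<\epsilon\le1$. So (4) with $i=0$ is at most $C\sqrt{\tau dn}+C\ell d\log^2n$. Add the two bounds and divide by $n$. ∎

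## Appendix C: Proof of Theorem 2

When $\alpha$ decays slowly, the factor $T=NK$ is too large. We reduce it by also splitting an interval whenever the posterior weight $W$ changes substantially.

**Lemma 5.** *For every $0\le j_*\le2\log_2n$, $1\le\ell\le n$ and $0<\gamma\le1$,*
$$\mathbb E\Gamma\le C_{L,\gamma}\,n^\gamma\big(\sigma_\ell(2\delta)\sqrt n+\ell+n\alpha(\ell)\big).$$

Theorem 2 is the case $j_*=0$, in which $\varphi f=0$ and $\delta=1$.

*Proof.* Put $b=\lceil2^{4/\gamma}\rceil$, $T=n^{\gamma/4}$ and $u=\log(en)$. Form a fixed tree of intervals with root $[n]$. A node of length at least $b\ell$ has $b$ consecutive children, whose lengths differ by at most one. Shorter nodes are leaves. The depth is at most $H=\lceil\log_bn\rceil$, so $2^H\le2n^{\gamma/4}$. Nonadjacent siblings are at distance at least $\ell$.

**Variation of the weights.** Fix a node $I$, a level $k$, and a path $I=J_0\supset\dots\supset J_p$ ending in a leaf. Write $W_i=W^{I,k}_{J_i}$. Bayes' rule gives
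$$\mathbb E[W_i/W_{i-1}\mid\lambda_{I,k},Z_{J_i}]\le1.$$
Indeed, given $\lambda_{I,k}=v$ and $Z_{J_i}=z$, this expectation is the sum of $P(z'\mid z)$ over the values $z'$ of $Z_{J_{i-1}}$ that are compatible with $v$.

Conditioning successively for $i=1,\dots,p$ yields
$$\mathbb E\prod_{i=1}^p\max\{1,W_i/W_{i-1}\}\le2^p\le2n.$$
By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ all such products are at most $2nK$. We work on this event and on that of Lemma 4.

If $J_j$ keeps $(I,k)$, then $W_0/W_j\le NK$. Consequently
$$\prod_{i=1}^j\max\{1,W_{i-1}/W_i\}=\frac{W_0}{W_j}\prod_{i=1}^j\max\{1,W_i/W_{i-1}\}\le2nNK^2\le n^{C_L}.$$
So at most $4C_L/\gamma$ of the indices $i\le j$ satisfy $W_{i-1}>TW_i$.

**Exploration.** Each active node carries an *anchor* $(I,k)$. The root is active with anchor $([n],L+1)$. A child $J'$ of an active node $J$ is treated as follows.

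1. If $J'$ does not keep $(I,k)$, it becomes active with anchor $(J',k-1)$.
2. If it keeps $(I,k)$ and $W_J^{I,k}>TW_{J'}^{I,k}$, it becomes active with the same anchor.
3. Otherwise it is *stable*. A stable child with a nonadjacent stable sibling is *finished*. Any other stable child becomes active with the same anchor.

Steps of type 1 increase the rank. A path therefore contains at most $L$ of them, and every anchor has $k\ge1$. By the bound on the weights, a path contains at most $R=L+4(L+1)C_L/\gamma$ steps of types 1 and 2 together.

Two unfinished stable siblings must be adjacent, so each node has at most two such children. The number of active nodes is therefore at most
$$(H+1)\,2^H(1+bH)^R\le C_{L,\gamma}\,n^{\gamma/2}.$$
The number of finished nodes is at most $b$ times this.

**Summation.** The finished nodes and the active leaves partition $[n]$. Each active leaf contributes at most $2b\ell$ to $\Gamma$. Each finished node is bounded by (7). It also satisfies the condition in (8), together with its parent and a nonadjacent sibling.

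Sum (8) over all nodes and all possible anchors and siblings. There are at most $2n$ nodes, their total length is at most $(H+1)n$, and each occurs in at most $bH(L+1)$ terms. Hence
$$\mathbb E\Gamma\le C_{L,\gamma}\Big(n^{\gamma/2}(x+\ell)+T\log^3n\,\big(x+n\alpha(\ell)\big)\Big).$$
Substituting the values of $x$ and $T$ proves the lemma. ∎

## Appendix D: Proof of Theorem 3

Take $\ell=\lceil n^{1/(1+r)}\rceil$. Part (i) follows directly from Theorem 2.

Let $r>1$. Then $\sigma_\ell(\epsilon)^2\le C_{a,r}\epsilon^{1-1/r}$ for $0<\epsilon\le5$. Put $\beta=\frac12-\frac1{1+r}>0$, so that $\ell+n\alpha(\ell)\le C_an^{1/2-\beta}$. Choose $\kappa=\beta/(2L)$ and $j_*=\lfloor\kappa\log_2n\rfloor$. Then $|\mathcal N_j|\le C_Ln^{\beta/2}$ for $j\le j_*$, and $\delta\le2n^{-\kappa}$. Lemma 5 gives
$$\mathbb E\Gamma\le C_{a,r,L,\gamma}\,n^{1/2+\gamma}\big(n^{-\kappa(1-1/r)/2}+n^{-\beta}\big).$$
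Take $\gamma=\kappa(1-1/r)/4$ and add (4). For some $\eta=\eta(r,L)>0$ and all $i\le j_*$,
$$\frac1{\sqrt n}\,\mathbb E\sup_f|S(f-\varphi_if)|\le C_{a,r}\sum_{j>i}\sqrt{dj\,2^{-j(1-1/r)}}+C_{a,r,L}\,n^{-\eta}.\tag{9}$$
The case $i=0$ is part (ii).

For (iii), the finite-dimensional distributions converge by the central limit theorem for bounded stationary sequences with summable strong mixing coefficients [25]. The class $F$ is totally bounded in $L^1(D)$. By [26, Theorems 1.5.4 and 1.5.7], it remains to check asymptotic equicontinuity.

If $D(f\ne f')\le2^{-i}$, then $D(\varphi_if\ne\varphi_if')\le5\cdot2^{-i}$. Apply (3) to these at most $|\mathcal N_i|^2$ differences, and apply (9) to $f$ and $f'$. We obtain
$$\lim_{i\to\infty}\limsup_{n\to\infty}\frac1{\sqrt n}\,\mathbb E\sup_{D(f\ne f')\le2^{-i}}|S(f-f')|=0.\qquad∎$$

## Appendix E: Proof of Theorem 4

Let $V=\mathbb F_q^L$. We construct a strongly mixing sequence of subspaces of $V$ whose first exponentially many terms fail to span $V$. We control $\alpha$ through the *maximal correlation*, which is the supremum of correlations between square-integrable functions of two variables. It is an upper bound for $\alpha$.

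### E.1 Two chains of subspaces

We use the following standard facts from the Bruhat decomposition [27].

- Two chains of subspaces have a common adapted basis. So $GL(V)$ acts transitively on pairs of chains $(A_i),(B_j)$ with prescribed values of $\dim A_i$, $\dim B_j$ and $\dim(A_i+B_j)$.
- The orbits of pairs of complete flags are indexed by permutations $w$. If $i_1\cdots i_p$ is a reduced word for $w$, then every flag in position $w$ from a given flag is reached in exactly one way by successively changing the members of dimensions $i_1,\dots,i_p$. Each change has $q$ options.
- For the longest permutation, the flags so reached form a fraction $1-O_L(1/q)$ of all flags.

**Lemma 6.** *Let $(A,B)$ be uniform on a $GL(V)$-orbit of pairs of chains with no common member other than $0$ and $V$. Their maximal correlation is at most $\varepsilon_q=C_Lq^{-1/2}$.*

*Proof.* Refine one pair in the orbit to complete flags, and apply a uniform element of $GL(V)$. Let $w$ be the relative position of the two flags.

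On $L^2$ of the complete flags, let $E_i$ be the projection that averages over the member of dimension $i$. The conditional expectation operator from one flag to the other is
$$P_w=\prod_{j=1}^p\frac{(q+1)E_{i_j}-\mathrm{Id}}q=E_{i_1}\cdots E_{i_p}+O_L(1/q),$$
with the error measured in operator norm.

The projections $E_i$ and $E_j$ commute when $|i-j|>1$. Both $E_iE_{i+1}$ and $E_{i+1}E_i$ are within $\sqrt q/(q+1)$ of the projection that averages over both members. This is because the incidence matrix of a projective plane of order $q$ has singular values $q+1$ and $\sqrt q$.

By reordering and using $E_i^2=E_i$, any two products of length $O(L^2)$ that contain every $E_i$ differ by $O_L(q^{-1/2})$. A reduced word for the longest permutation contains every $i$, and its operator is within $O_L(1/q)$ of the global average. So every such product is within $O_L(q^{-1/2})$ of the global average.

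Let $u$ be a function of $A$ and $v$ a function of $B$, both centered and of norm one. If $i$ does not occur in the word for $w$, the two complete flags share their member of dimension $i$. That dimension is then missing from $A$ or from $B$, so $E_iu=u$ or $E_iv=v$. We may therefore insert all missing projections into $\langle u,P_wv\rangle$. It follows that this correlation is $O_L(q^{-1/2})$. ∎

### E.2 Sequences with prescribed spans

A *profile* assigns a value $\psi(I)\in\{1,\dots,L\}$ to each nonempty finite time interval, with $\psi(\emptyset)=0$. We require three properties.

1. It is monotone under inclusion.
2. It is submodular: $\psi(I\cup J)+\psi(I\cap J)\le\psi(I)+\psi(J)$ whenever $I\cup J$ is an interval.
3. For disjoint adjacent nonempty intervals, $\psi(I)=\psi(J)=\psi(I\cup J)$ only if the common value is $L$.

Let $\nu_I$ be the uniform law on sequences of subspaces $(U_t)_{t\in I}$ satisfying $\dim\sum_{t\in J}U_t=\psi(J)$ for all intervals $J\subseteq I$.

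**Lemma 7.** *The laws $\nu_I$ exist and are consistent under restriction to subintervals. For $q$ large in terms of $L$, the past and future at distance $k$ have maximal correlation at most $e^{-k}$.*

*Proof.* Suppose the sequence is given on $[t-p,t-1]$. Let $A_i$ be the sum of its last $i$ terms, with $A_0=0$. The next subspace must have dimension $\psi(\{t\})$ and must meet $A_i$ in dimension
$$c_i=\psi(\{t\})+\dim A_i-\psi([t-i,t]).$$
Properties 1 and 2 give
$$c_0=0,\qquad 0\le c_{i+1}-c_i\le\dim A_{i+1}-\dim A_i,\qquad 0\le\psi(\{t\})-c_p\le L-\dim A_p.$$
So such a subspace can be spanned by vectors from a basis adapted to the chain. The number of choices depends only on the dimensions, and hence only on $\psi$. The same argument applies to extensions on the left. This proves existence and consistency.

For adjacent intervals $I,J$, let $A$ be the chain of suffix sums on $I$ and $B$ the chain of prefix sums on $J$. The density of $\nu_{I\cup J}$ with respect to $\nu_I\otimes\nu_J$ depends only on $(A,B)$. So the maximal correlation between the two sides equals that between $A$ and $B$. This pair is uniform on one orbit, and property 3 excludes a common proper nonzero member. Lemma 6 bounds the correlation by $\varepsilon_q$.

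By property 3, doubling the length increases the minimum value of $\psi$ until it reaches $L$. So every interval of length $M=2^{L-1}$ spans $V$. The law of the next subspace therefore depends only on the last $M$ terms, and consecutive blocks of length $M$ form a Markov chain. Maximal correlations are submultiplicative along a Markov chain, so the correlation at distance $k$ is at most $\varepsilon_q^{\lceil k/M\rceil}$. Choose $q$ so that $\varepsilon_q\le e^{-M}$. ∎

### E.3 Slowly growing profiles

Given integer marks $\kappa_t\ge1$, define $\Psi(\emptyset)=0$ and $\Psi(\{t\})=\kappa_t$. For $a<b$, put
$$\Psi([a,b])=\max(u,v)+\mathbf 1\{u=v>w\},$$
where $u=\Psi([a,b-1])$, $v=\Psi([a+1,b])$ and $w=\Psi([a+1,b-1])$.

This function is monotone and satisfies $\Psi([a,b])+w\le u+v$. Summing these local inequalities gives submodularity.

Call a minimal interval with $\Psi\ge j$ a *$j$-core*. No $j$-core contains another, so they are ordered from left to right by both endpoints. The hull of two consecutive $j$-cores has $u,v\ge j>w$, and therefore has $\Psi>j$. Conversely, a $(j+1)$-core with more than one point has $u=v=j>w$, so it is the hull of two consecutive $j$-cores.

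In particular, two disjoint adjacent intervals with $\Psi=j$ have a union with $\Psi>j$. Truncation preserves monotonicity and submodularity, so $\psi=\min(\Psi,L)$ is a profile. Its value on $I$ depends only on the marks in $I$.

**Marks for part (i).** For $1\le t<2^{L-1}$, let $\kappa_t$ be one plus the exponent of 2 in $t$. Extend the marks arbitrarily to other times. Every interval in this range has a unique largest mark, and by induction $\Psi$ equals that mark. Hence $\psi([n])\le L-1$.

**Marks for part (ii).** Let the marks be IID, with $P(\kappa_t>j)=\theta^j$ and $\theta=23/24$. Let $R_j$ be the possibly empty interval that starts at time 1 and ends just before the first mark exceeding $j$. Let $N_j$ be the number of $j$-cores in $R_j$, and put $N_0=0$.

The marks equal to $j+1$ cut $R_{j+1}$ into $G$ independent copies of $R_j$. Here $G$ is independent of the copies, and $P(G=g)=\theta(1-\theta)^{g-1}$. A $(j+1)$-core is either one of the $G-1$ separating points or the hull of two consecutive $j$-cores within one copy. Thus
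$$N_{j+1}\le G-1+\sum_{i=1}^G(N_j^{(i)}-1)^+.$$
For $M_j=\mathbb E\,2^{(N_j-1)^+}$, this gives $M_{j+1}\le1+\frac14\mathbb E(2M_j)^G$. Since $M_0=1$ and $\mathbb E\,8^G=23/2$, induction gives $M_j\le4$. Hence $P(N_j>7)\le1/32$.

Inside $R_j$ no mark exceeds $j$, so the number of cores falls by at least one at each further level until it reaches zero. Thus $N_j\le7$ implies $\Psi(R_j)<j+7$. The hypothesis of part (ii) forces $L>7$. Taking $j=L-7$,
$$P(\psi([n])=L)\le n\theta^{L-7}+\tfrac1{32}\le\tfrac1{16}.$$

Given the marks, draw the subspaces as in Lemma 7. The resulting process is stationary. The conditional probability of a past event given all marks depends only on past marks, and likewise for future events. These conditional probabilities are therefore independent. Averaging the bound of Lemma 7 over the marks gives $\alpha(k)\le e^{-k}$.

### E.4 The learning problem

Choose the target hyperplane $V\subset\mathbb F_q^{L+1}$ uniformly, and generate the subspaces $U_t\subseteq V$ as above. Let the labels $Y_t$ be independent fair bits. If $Y_t=1$, let $X_t$ be a uniform projective point of $U_t$. If $Y_t=0$, let it be a uniform point outside $V$.

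For each fixed $V$, this uses only independent extra randomness, so $\alpha(k)\le e^{-k}$. By $GL(V)$-invariance, every example has the same law: positive points are uniform on $V$ and negative points are uniform outside it. In part (ii), the sequence of examples is stationary.

With probability at least $15/16$, we have $U_1+\dots+U_n\ne V$. On this event, choose a hyperplane $U$ of $V$ uniformly among those containing this sum. Condition on $U$, on $U_1,\dots,U_n$, on the labels and on the positive examples. The linear maps that fix $U$ pointwise act transitively on the $q+1$ hyperplanes containing $U$. Hence $V$ is conditionally uniform among these hyperplanes.

Given $V$, each negative point is within $1/q$ of a uniform projective point in total variation. A positive test point, averaged over $V$, is within $O(1/q)$ of uniform, because the $q+1$ hyperplanes partition the points outside $U$. So for either test label, the negative training points and the test point are jointly within $O(n/q)$ of independent uniform points.

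The learner's prediction therefore has the same law under both test labels, up to $O(n/q)$. Its expected risk, averaged over $V$, is at least $\frac{15}{32}-O(n/q)$. This exceeds $2/5$ for large $q$, and some fixed target attains the average. ∎
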